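\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}

\title{Optimal Prediction in High-Dimensional Errors-in-variables Models without Eigenvalue Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study linear regression when the $n\times p$ design matrix $X$ is observed with Gaussian noise. Nothing is assumed about $X$ except that its rank is at most $r$. We determine, up to absolute constants, the minimax rate of the prediction risk $\frac1n|X(\hat\theta-\theta^*)|_2^2$ for all $n,p,r$ for which this rate is at most one. It equals $p^{r/(2r+1)}/\sqrt n$ for fixed $r$, and $\sqrt{p/n}/\log^2(ep/r)$ for $r>\log p$. In particular, when $p$ is proportional to $n$, consistency is possible if and only if $r=o(n)$, exactly as for a design observed without error. This covers designs whose singular values are too small to be detected in the spectrum of the observed matrix. The rate is attained in polynomial time, without knowledge of $r$ or of any norm of $\theta^*$. Finally, we show that estimators with bounded Euclidean norm, such as principal component regression, cannot improve on $\sqrt{p/n}$ even when $r=1$.
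\end{abstract}

\section{Introduction}

Let the vector $y\in\R^n$ and the $n\times p$ matrix $Z$ be observed according to the errors-in-variables model
\begin{equation}\label{model}
y=X\theta^*+\xi,\qquad Z=X+W.
\end{equation}
The design $X$ and the vector $\theta^*\in\R^p$ are unknown, $\xi$ and $W$ are random noises, and $p$ may exceed $n$. We measure the quality of an estimator $\hat\theta$ by its prediction risk $\frac1n|X(\hat\theta-\theta^*)|_2^2$. This criterion remains meaningful when the covariates are collinear, and it controls all the identifiable linear functionals of $\theta^*$ at once. In the portfolio replication example of \cite{RT1}, it is the tracking error of the estimated portfolio at the true prices.

If $W=0$ and $X$ has rank $r$, least squares has risk of order $r/n$ whatever the singular values of $X$, and this is optimal, see \cite{RigTsy}. For $W\ne0$, most of the theory rests on assumptions that keep $X$ away from degeneracy.

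A first line of work deals with $s$-sparse $\theta^*$, under Restricted Eigenvalue or sensitivity conditions on $X$, see \cite{RT1,LW,BRT,DZ,RZ}. Belloni, Rosenbaum and Tsybakov \cite{BRT} show that the price of the observation error is then governed by the Euclidean norm of $\theta^*$. Their conic programming estimator has prediction risk of order $(1+|\theta^*|_2)^2s\log(p)/n$. Without a sensitivity condition, their Theorem 2 gives
\begin{equation}\label{slow}
\tfrac1n|X(\hat\theta-\theta^*)|_2^2\le C\sqrt{\frac{\log p}{n}}\,\big(|\theta^*|_1^2+|\theta^*|_1\big),
\end{equation}
where $C$ depends on $X$ only through its column norms. Here the $\ell_2$-norm is replaced by the $\ell_1$-norm, which can be $\sqrt p$ times larger.

A second line of work drops sparsity and assumes that $X$ has low rank. Principal component regression then has error of order $r/\min(n,p)$, up to logarithms, if the non-zero singular values of $X$ are all of order $\sqrt{np/r}$, see \cite{ASSS}. It is shown in \cite{ASS} that some lower bound on the singular values is necessary to estimate $\theta^*$ itself. Hirshberg \cite{H} analyses Tikhonov-regularised least squares with no such lower bound. The papers \cite{BBSW,DPR} treat a different problem, the prediction of a response from a new noisy covariate.

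To our knowledge, the following two questions are open.

\vspace{1mm}
\noindent$\bullet$ Is a condition on the singular values needed for consistent prediction? Take unit noise levels, $|\theta^*|_2=1$ and $p\asymp n$. A singular value of $X$ below $(np)^{1/4}$ creates no outlier in the spectrum of $Z$, see \cite{BBP,BGN}. Yet ignoring it can cost as much as $\sqrt{p/n}$, which does not tend to zero.

\vspace{1mm}
\noindent$\bullet$ What replaces the rate $r/n$? More precisely, what is the best bound in terms of $n$, $p$, $r$ and $|\theta^*|_2$ that holds for all designs?

\vspace{1mm}
We settle both questions for Gaussian observation errors. Sections \ref{sec:assump} and \ref{sec:rate} contain the assumptions and notation. In Section \ref{sec:est}, we construct a polynomial time estimator that satisfies, with probability close to 1,
\begin{equation}\label{main}
\tfrac1n|X(\hat\theta-\theta^*)|_2^2\le C(1+|\theta^*|_2^2)\sqrt{\frac pn}\times
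\begin{cases}
r^{-2}p^{-1/(4r+2)}&\text{if } r\le\log p,\\
\{\log(ep/r)\}^{-2}&\text{if } r>\log p,
\end{cases}
\end{equation}
for every $X$ of rank at most $r$, as long as this rate is at most one. In Section \ref{sec:lower}, we prove a matching lower bound, with no logarithmic gap and uniformly in $r$. Thus the spectral detection threshold is not an obstacle to prediction. It is an obstacle for all estimators with bounded Euclidean norm, as we also show. Section \ref{sec:sparse} is a short complement that improves \eqref{slow} to its optimal form on sparse vectors. All proofs are in the appendices.

Several ingredients come from earlier work. The idea that polynomial approximation can extract information from a poorly estimated Gram matrix is used by Kong and Valiant \cite{KV} for a scalar quantity, the explained variance. Moment matching between measures with few atoms, and exponents that depend on the number of atoms, are known from mixture models \cite{WY}. Our estimator is a relative of conjugate gradient regularisation and partial least squares \cite{N86}, and it uses the sample cloning device of \cite{N00}. The identity in Lemma \ref{lem:sub} is a non-asymptotic form of the subordination relation for information-plus-noise matrices \cite{DS}.

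\section{Assumptions and notation}\label{sec:assump}

Throughout, $n,p\ge4$ and $1\le r\le\min(n,p)$. We work under the following assumptions.

{\it
\begin{itemize}
\item[(A1)] $X$ is a non-random matrix of rank at most $r$.
\item[(A2)] The vector $\xi$ has mean zero and $\E[\xi\xi^T]\preceq\sigma^2I$, where $\sigma$ is unknown.
\item[(A3)] The entries of $W$ are i.i.d.\ $\mathcal N(0,\sigma_*^2)$ with known $\sigma_*>0$, and they are independent of $\xi$.
\end{itemize}
}

\noindent There is no condition on the entries, the column norms or the singular values of $X$. Gaussian rows of $W$ with a known non-singular covariance reduce to (A3) by whitening, which changes neither the rank nor the risk.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $s_{\min}(\cdot)$ for the smallest singular value. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients. The Chebyshev polynomial of degree $m$ is $T_m$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We set
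$$
N=\max(n,p),\quad M=\min(n,p),\quad L=\sqrt{np},\quad \nu=\sqrt{p/n},\quad\gamma=\sqrt{r/p}.
$$

\section{The rate}\label{sec:rate}

Define
\begin{equation}\label{rate}
\psi=\psi(n,p,r)=\nu\,\delta,\qquad
\delta=\begin{cases}
r^{-2}p^{-1/(4r+2)}&\text{if } r\le\log p,\\
\{\log(ep/r)\}^{-2}&\text{if } r>\log p.
\end{cases}
\end{equation}
The two expressions have the same order when $r\asymp\log p$. For fixed $r$, we have $\psi\asymp p^{r/(2r+1)}/\sqrt n$. In all cases $\delta\ge p^{-1/6}(1+\log p)^{-2}$, so that
\begin{equation}\label{logp}
\psi\le1\quad\Longrightarrow\quad\log p\le C\sqrt n.
\end{equation}

Here is a heuristic explanation of the exponent. Let $\ell_1,\dots,\ell_r$ be the eigenvalues of $X^TX$ in units of the detection threshold $\sigma_*^2L$. For each polynomial $P$ with $P(0)=1$, one can compute from the data a vector that leaves a fraction $P(\ell_j)$ of the $j$th component of $X\theta^*$ unexplained. This vector has norm about $\|P\|_1$ and consists mostly of noise, but nearly all of that noise lies in the kernel of $X$. In units of $\sqrt{p/n}$, its risk can be estimated with accuracy $\|P\|_1^2p^{-1/2}$. If the $\ell_j$ are distinct and of order $a<1$, cancelling them requires $\|P\|_1\approx a^{-r}$, while ignoring them costs $a$. The worst case is $a=a^{-2r}p^{-1/2}$, that is $a=p^{-1/(4r+2)}$.

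\section{Estimator based on Krylov subspaces}\label{sec:est}

Fix $\e\in(0,1)$. Set $v=2\sigma_*^2$ and
\begin{equation}\label{tuning}
t_0=v\{N+100L(-1+\ii)\},\qquad K=\lceil\log p\rceil+2,\qquad\lambda=\lambda_0/\e,
\end{equation}
where $\ii^2=-1$ and $\lambda_0$ is a large enough absolute constant. The estimator is computed in three steps.

First, draw an independent matrix $W'$ distributed as $W$, and put $Z_1=Z+W'$ and $Z_2=Z-W'$. These are two independent observations of $X$, with noise variance $v$.

Next, apply the Gram--Schmidt procedure to the real and imaginary parts of
$$
(Z_1^TZ_1-t_0I)^{-j}Z_1^Ty,\qquad j=1,\dots,K,
$$
in the order of increasing $j$, discarding linearly dependent vectors. This gives a $p\times d$ matrix $\Phi$ with $d\le2K$ orthonormal columns.

Finally, let $\hat\beta$ solve the problem
\begin{equation}\label{crit}
\text{minimise }\ |y-Z_2\Phi\beta|^2-vn|\beta|^2+\lambda v\sqrt n\sum_{j=1}^dj^2\beta_j^2\ \text{ over }\beta\in\R^d,
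\end{equation}
and set $\hat\theta=\Phi\hat\beta$. If \eqref{crit} does not have a unique solution, set $\hat\theta=0$. The whole procedure amounts to solving $K+1$ linear systems.

Our main upper bound is proved in Appendices A and B.

\begin{theorem}\label{th:upper}
Assume (A1)--(A3) and $\psi(n,p,r)\le1$. Then, for every $\theta^*\in\R^p$, with probability at least $1-\e$,
$$
\tfrac1n|X(\hat\theta-\theta^*)|^2\le C\e^{-2}\big(\sigma^2+\sigma_*^2|\theta^*|^2\big)\,\psi(n,p,r),
$$
where $C$ is an absolute constant.
\end{theorem}

The estimator does not depend on $r$, $\sigma$ or $|\theta^*|$, so the bound is adaptive in all three. The factor $\sigma^2+\sigma_*^2|\theta^*|^2$ is the one found in \cite{BRT} under a sensitivity condition. Since $t_0$ is not real, the resolvent is bounded for every realisation of $Z_1$. This is what allows us to treat very large and very small singular values together, with no spectral gap. The proof also gives a bound that depends on the actual spectrum of $X$, see Lemma \ref{lem:oracle}.

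\section{Minimax lower bounds}\label{sec:lower}

For $R>0$, let $\mathcal M(r,R)$ be the set of triples $(X,\theta^*,\sigma)$ such that
$$
\operatorname{rank}(X)\le r\qquad\text{and}\qquad\sigma^2+\sigma_*^2|\theta^*|^2\le R^2.
$$
We denote by $\bP_{X,\theta^*,\sigma}$ the law of $(y,Z)$ in \eqref{model} when (A3) holds and $\xi\sim\mathcal N(0,\sigma^2I)$. The two theorems of this section are proved in Appendix C.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for all $n,p,r$ and $R$,
$$
\inf_{\hat T}\ \sup_{\mathcal M(r,R)}\bP_{X,\theta^*,\sigma}\Big[\tfrac1n|X(\hat T-\theta^*)|^2\ge cR^2\min\{\psi(n,p,r),1\}\Big]\ge0.01,
$$
where the infimum is over all estimators, possibly randomised.
\end{theorem}

Together with Theorem \ref{th:upper}, applied with $\e\to0$ slowly, this characterises consistency.

\begin{cor}\label{cor}
Fix $R$ and let $p$ and $r$ depend on $n$. The prediction risk can be made to converge to zero in probability, uniformly over $\mathcal M(r,R)$, if and only if $\psi(n,p,r)\to0$. This condition is equivalent to:
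\begin{itemize}
\item[(i)] $r=o(n)$, when $p\asymp n$;
\item[(ii)] $p=o(n^{1+1/(2r)})$, when $r$ is fixed;
\item[(iii)] $p=o(n\log^4n)$, when $\log p<r\le\sqrt p$.
\end{itemize}
\end{cor}

The next result explains why the usual procedures do not reach these rates.

\begin{theorem}\label{th:norm}
There is an absolute constant $c>0$ such that, for every $B\ge1$ and every estimator satisfying $\sigma_*|\hat T|\le BR$,
$$
\sup_{\mathcal M(1,R)}\bP_{X,\theta^*,\sigma}\Big[\tfrac1n|X(\hat T-\theta^*)|^2\ge cR^2\min\Big\{\frac1B\sqrt{\frac pn},\,1\Big\}\Big]\ge0.01.
$$
\end{theorem}

By truncation, the conclusion holds with $0.005$ in place of $0.01$ if the norm bound is only satisfied with probability $0.995$. For instance, principal component regression that keeps only singular values of $Z$ larger than $c\sigma_*\sqrt n$ has norm at most $|\theta^*|+|\xi-W\theta^*|/(c\sigma_*\sqrt n)$. It is therefore covered with a constant $B$, as is any estimator constrained to the parameter set. For $p=n$ and $r=1$, none of these methods is uniformly consistent, whereas $\hat\theta$ has risk of order $n^{-1/6}$.

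Theorem \ref{th:norm} also shows that an optimal estimator must sometimes have a large norm. It is then accurate on the true covariates, but it should not be multiplied by a new noisy covariate.

Two cases are not settled by these results. When $\psi>1$, we prove that consistency fails but do not find the order of the risk. Also, when $r$ is small compared with $\log p$, our lower bound uses several values of $\sigma$, and we do not claim that it holds if $\sigma$ is known exactly.

\section{Sparse vectors}\label{sec:sparse}

For comparison, we return to the setting of \eqref{slow}, where the rank is arbitrary and $\theta^*$ is $s$-sparse. If $|\theta^*|\le1$, the bound \eqref{slow} is of order $s\sqrt{\log(p)/n}$. The estimator of \cite{BRT} does better when its tuning constant is of order $\sqrt s$ rather than of order one. Take $\sigma=\sigma_*=1$ and let $(\tilde\theta,\tilde t)$ minimise $|\theta|_1+\sqrt s\,t$ subject to
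\begin{equation}\label{conic}
\big|\tfrac1nZ^T(y-Z\theta)+\theta\big|_\infty\le\mu t+\tau,\qquad|\theta|\le t,
\end{equation}
with $\mu$ and $\tau$ chosen as in \cite{BRT}. The following result is proved in Appendix D.

\begin{prop}\label{prop:sparse}
Let (A3) hold with $\sigma_*=1$, let $\xi\sim\mathcal N(0,I)$, $s\le p/2$ and $s\log p\le n$. Consider all matrices $X$ with columns of norm at most $\sqrt n$ and all $s$-sparse $\theta^*$ with $|\theta^*|\le1$. On this class, with probability at least $1-7\e$,
$$
\tfrac1n|X(\tilde\theta-\theta^*)|^2\le C(\e)\sqrt{\frac{s\log p}{n}}.
$$
Conversely, for every estimator there is a pair $(X,\theta^*)$ in the class for which the prediction risk exceeds $c\sqrt{s\log(ep/s)/n}$ with probability at least $0.2$.
\end{prop}

Thus, on sparse vectors, the observation error turns the classical rate into its square root. Theorem \ref{th:lower} shows that the analogous guess $\sqrt{r/n}$ for designs of low rank is false.

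\section*{Appendix A. Bounds on the resolvent error terms}

The estimator is equivariant under changes of scale of $y$ and of $Z$. In Appendices A and B, we may therefore assume that $v=1$ and $\sigma^2+|\theta^*|^2\le1$. Put $f=X\theta^*$, and let $\Pi$ and $\Pi'$ be the orthogonal projections onto the ranges of $X$ and $X^T$.

In this appendix we write $Z=X+W$ for $Z_1$, so that $W$ has standard Gaussian entries. Let $s_1,\dots,s_M$ be the singular values of $Z$. For complex $t$ with $|t-t_0|\le75L$, define
$$
G=(ZZ^T-t)^{-1},\quad\tilde G=(Z^TZ-t)^{-1},\quad u_t=Gy,\quad\theta_t=Z^Tu_t=\tilde GZ^Ty,
$$
$$
m=\tr G,\qquad\tilde m=\tr\tilde G,\qquad\omega(t)=t(1+m)(1+\tilde m).
$$
The three lemmas below hold for all such $t$.

\begin{lemma}\label{lem:det}
For every realisation of $Z$, we have $cN\le|t|\le CN$ and
$$
\|G\|+\|\tilde G\|\le\frac CL,\quad\|Z^TG\|^2\le\frac CM,\quad\|Z^TGZ\|=\|Z\tilde GZ^T\|\le\frac{CN}L,\quad\|G\|_F^2+\|\tilde G\|_F^2\le\frac CN.
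$$
Moreover, $|\omega(t)-(t-N)|\le20L$ and $|t(1+\tilde m)|^2\le CnN$.
\end{lemma}

\begin{proof}
Put $z=t-N$. Then $\operatorname{Im}z\ge25L$ and $|z|\le217L$, so that $N/10\le|t|\le218N$. The matrix bounds follow from $|s_i^2-t|\ge25L$, from $s_i^2\le|s_i^2-t|+|t|$ and from $L^2=NM$.

Let $m_*=\sum_{i\le M}(s_i^2-t)^{-1}$. One of $m,\tilde m$ equals $m_*$, and the other equals $m^*=m_*-(N-M)/t$. We have $|m_*|\le M/(25L)\le1/25$ and $|tm_*|\le9L$. Since $t(1+m^*)=z+M+tm_*$, we get $|t(1+m^*)-z|\le10L$. Hence $|\omega-z|\le10L+227L/25\le20L$. Finally, $|t(1+\tilde m)|\le CN$ if $p\le n$, and $|t(1+\tilde m)|=|t(1+m^*)|\le CL$ if $p>n$.
\end{proof}

\begin{lemma}\label{lem:size}
Let $J_t=|\theta_t|^2+N|u_t|^2$ and $S=1+\min(\|X\|^2,p)/n$. Then $\E J_t\le CS$.
\end{lemma}

\begin{proof}
Write $y=Z\theta^*+\zeta$ with $\zeta=\xi-W\theta^*$. Then $\E|\zeta|^2\le n$ and $\E|\Pi\zeta|^2\le r$.

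Let $p>n$. Lemma \ref{lem:det} gives $J_t\le C|y|^2/n$, and so $\E J_t\le C(1+\|X\|^2/n)$. Applied separately to $Z\theta^*$ and $\zeta$, it also gives $J_t\le C(p+|\zeta|^2)/n$. These two bounds prove the claim.

Let $p\le n$. Put
$$
g=t\theta^*+W^T(I-\Pi)\zeta=W^T(I-\Pi)\xi+\{t-W^T(I-\Pi)W\}\theta^*.
$$
The vector $W^T(I-\Pi)W\theta^*$ has mean $(n-\operatorname{rank}X)\theta^*$, and the trace of its covariance is at most $n(p+1)$. As $|t-n|\le CL$, it follows that $\E|g|^2\le CL^2$. Since $X^T(I-\Pi)=0$, we have
$$
\theta_t-\theta^*=\tilde GZ^T\Pi\zeta+\tilde Gg,\qquad tu_t=Z\theta_t-y=Z\tilde GZ^T\Pi\zeta+Z\tilde Gg-\zeta.
$$
By Lemma \ref{lem:det}, $\E|\theta_t-\theta^*|^2\le C(r/p+1)\le C$ and $\E|tu_t|^2\le C(rn/p+n)\le Cn$. Thus $\E J_t\le C$.
\end{proof}

The next lemma says that $X\theta_t$ is close to the ridge fit, with complex parameter $-\omega(t)$, that one would compute from the unobserved pair $(X,f)$.

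\begin{lemma}\label{lem:sub}
Let $|t-t_0|\le50L$ and $e_t=X\theta_t-XX^T(XX^T-\omega(t))^{-1}f$. Then $\E|e_t|^2\le CS\sqrt{nr}$.
\end{lemma}

\begin{proof}
We use a consequence of Gaussian integration by parts \cite[Proposition 1.3.1]{Nu}. If $w$ is a standard Gaussian vector and $F$ is a smooth bounded vector field with bounded Jacobian $\nabla F$, then
\begin{equation}\label{stein}
\E|w^TF(w)-\tr\nabla F(w)|^2\le\E|F(w)|^2+\E\|\nabla F(w)\|_F^2.
\end{equation}
For fixed $y$, differentiation with respect to $Z$ gives
$$
du_t=-G(dZ)\theta_t-GZ(dZ)^Tu_t,\qquad d\theta_t=-t\tilde G(dZ)^Tu_t-Z^TG(dZ)\theta_t.
$$
Define $e'=W\theta_t+t\tilde m\,u_t$ and $e''=W^Tu_t+m\,\theta_t$.

Fix a unit vector $a\in\R^n$ and condition on $\xi$ and $(I-aa^T)W$. As a function of $w=W^Ta$, the vector $\theta_t$ has Jacobian $-t(a^Tu_t)\tilde G-Z^TGa\,\theta_t^T$. By Lemma \ref{lem:det}, its squared Frobenius norm is at most $CJ_t$. Its trace differs from $-t\tilde m\,a^Tu_t$ by at most $C|\theta_t|$. Hence \eqref{stein} gives $\E|a^Te'|^2\le C\E J_t$.

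Similarly, fix a unit vector $b\in\R^p$. As a function of $w=Wb$, the vector $u_t$ has Jacobian $-(b^T\theta_t)G-GZb\,u_t^T$, and \eqref{stein} gives $\E|b^Te''|^2\le C\E J_t/N$. Summing over orthonormal bases of the ranges of $X$ and $X^T$, and using Lemma \ref{lem:size}, we get
\begin{equation}\label{eprime}
\E|\Pi e'|^2\le CrS,\qquad\E|\Pi'e''|^2\le CrS/N.
\end{equation}

The identities $Z\theta_t=y+tu_t$ and $Z^Tu_t=\theta_t$ can be written as
$$
X\theta_t=y+t(1+\tilde m)u_t-e',\qquad X^Tu_t=(1+m)\theta_t-e''.
$$
Multiplying the first by $X^T$ and substituting the second, we find
$$
(X^TX-\omega)\theta_t=X^T(y-e')-t(1+\tilde m)e''.
$$
Therefore
$$
e_t=X(X^TX-\omega)^{-1}\big\{X^T(\xi-e')-t(1+\tilde m)e''\big\}.
$$
By Lemma \ref{lem:det}, $\operatorname{Re}\omega\le-30L$, and so $|e_t|\le|\Pi(\xi-e')|+C(nN/L)^{1/2}|\Pi'e''|$. Now \eqref{eprime} gives $\E|e_t|^2\le CS(r+r\sqrt{n/p})\le CS\sqrt{nr}$.
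\end{proof}

\section*{Appendix B. Proof of Theorem \ref{th:upper}}

We begin with the last step of the procedure. Let $\Lambda=\operatorname{diag}(1,2,\dots,d)$ and
$$
\mathcal R(\beta)=|X\Phi\beta-f|^2+\lambda\sqrt n\,|\Lambda\beta|^2.
$$

\begin{lemma}\label{lem:select}
Let $\psi\le1$. With probability at least $1-\e/2$,
$$
|X\hat\theta-f|^2\le3\min_\beta\mathcal R(\beta)+C\e^{-1}\sqrt{nr}.
$$
\end{lemma}

\begin{proof}
Given $(\xi,Z_1)$, the matrix $\bar W=(Z_2-X)\Phi$ has i.i.d.\ standard Gaussian entries. Put $g=f-X\Phi\beta$. The criterion \eqref{crit} equals $|\xi|^2+\mathcal R(\beta)+\Delta(\beta)$, where
$$
\Delta(\beta)=2\xi^Tg-2g^T\bar W\beta-2\xi^T\bar W\beta+\beta^T(\bar W^T\bar W-nI)\beta.
$$
Let $\Pi_1$ be the projection onto the span of $f$ and the columns of $X\Phi$. It has rank at most $d+1$, it is a function of $(\xi,Z_1)$, and $g=\Pi_1g=\Pi g$. Hence $|\Delta(\beta)|\le\frac12|g|^2+Y_1|\Lambda\beta|^2+Y_2$ for all $\beta$, with
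\begin{align*}
Y_1&=4\|\Pi_1\bar W\Lambda^{-1}\|_F^2+\sqrt n+\|\Lambda^{-1}(\bar W^T\bar W-nI)\Lambda^{-1}\|_F,\\
Y_2&=4|\Pi\xi|^2+n^{-1/2}|\Lambda^{-1}\bar W^T\xi|^2.
\end{align*}
The series $\sum j^{-2}$ converges, and $d\le C\sqrt n$ by \eqref{logp}. Thus $\E Y_1\le C\sqrt n$ and $\E Y_2\le C(r+\sqrt n)\le C\sqrt{nr}$. If $\lambda_0$ is large enough, Markov's inequality shows that, with probability at least $1-\e/2$,
$$
|\Delta(\beta)|\le\tfrac12\mathcal R(\beta)+C\e^{-1}\sqrt{nr}\qquad\text{for all }\beta.
$$
On this event the criterion is a coercive quadratic function, so it has a unique minimiser. Comparing its values at $\hat\beta$ and at $\beta$ gives the result.
\end{proof}

Next we show that the range of $\Phi$ contains good vectors. Let $\ell_1\ge\dots\ge\ell_r\ge0$ be the $r$ largest eigenvalues of $X^TX/L$.

\begin{lemma}\label{lem:oracle}
Let $\psi\le1$. With probability at least $1-\e$, the following holds for all $1\le k\le K-1$ and all real polynomials $P$ of degree at most $k$ with $P(0)=1$:
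\begin{equation}\label{oracle}
\tfrac1n|X\hat\theta-f|^2\le C\e^{-2}\nu\Big\{\max_{j\le r}\frac{\ell_jP(\ell_j)^2}{\max(1,\ell_j/200)^{2k+2}}+C^k\|P\|_1^2\,S\gamma\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the circle $|t-t_0|=50L$ and put $\omega_0=\omega(t_0)$. The function $\omega$ is analytic. By Lemma \ref{lem:det},
$$
|(\omega(t)-\omega_0)-(t-t_0)|\le40L\qquad\text{on }\Gamma.
$$
By Rouch\'e's theorem, $t_0$ is the only zero of $\omega-\omega_0$ inside $\Gamma$, and it is simple. On $\Gamma$ we have $|\omega-\omega_0|\ge10L$, and $|\omega'|\le2$ by Cauchy's estimate. On and inside $\Gamma$ we have $\operatorname{Re}\omega\le-30L$ and $|\omega|\le CL$. Also, $|\omega_0|\le200L$.

Define
$$
\rho(x)=\frac{P(x/L)}{(1-x/\omega_0)^{k+1}},\qquad
\bar\theta=-\frac1{2\pi\ii}\oint_\Gamma\theta_t\,\frac{\rho(\omega(t))}{\omega(t)}\,\omega'(t)\,dt.
$$
The only pole of the integrand inside $\Gamma$ is $t_0$, and its order is at most $k+1$. So $\bar\theta$ is a complex linear combination of the vectors $(Z_1^TZ_1-t_0)^{-j}Z_1^Ty$ with $j\le k+1$. Consequently, $\operatorname{Re}\bar\theta=\Phi\bar\beta$ for some $\bar\beta$ with $|\Lambda\bar\beta|\le(2k+2)|\bar\theta|$.

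For $z>0$, the rational function $x\mapsto z\rho(x)/\{x(z-x)\}$ has residue $1$ at $0$, residue $-\rho(z)$ at $z$, and no residue at infinity. Its residue at $\omega_0$ is therefore $\rho(z)-1$. This is also true for $z=0$. Substituting $X\theta_t=XX^T(XX^T-\omega)^{-1}f+e_t$, we obtain
$$
X\bar\theta-f=-\rho(XX^T)f-\frac1{2\pi\ii}\oint_\Gamma e_t\,\frac{\rho(\omega(t))}{\omega(t)}\,\omega'(t)\,dt.
$$
On $\Gamma$ we have $|\rho(\omega(t))|\le C^k\|P\|_1$. Let $Y_3$ be the average of $|e_t|^2+\sqrt n|\theta_t|^2$ over $\Gamma$. Then
$$
\mathcal R(\bar\beta)\le2|\rho(XX^T)f|^2+\lambda C^k\|P\|_1^2\,Y_3.
$$
The variable $Y_3$ does not depend on $k$ or $P$. By Lemmas \ref{lem:size} and \ref{lem:sub}, it is at most $C\e^{-1}S\sqrt{nr}$ with probability at least $1-\e/2$.

Since $|\theta^*|\le1$, we have $|\rho(XX^T)f|^2\le L\max_j\ell_j|\rho(L\ell_j)|^2$. Since $\operatorname{Re}\omega_0<0$, we have $|1-L\ell/\omega_0|\ge\max(1,\ell/200)$ for $\ell\ge0$. We conclude by Lemma \ref{lem:select}, using $L/n=\nu$ and $\sqrt{nr}=L\gamma$.
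\end{proof}

To prove Theorem \ref{th:upper}, it remains to choose $k$ and $P$ so that both terms in the braces in \eqref{oracle} are at most $C\delta$. As $\psi\le1$, we have $\nu\le1/\delta$, and hence
\begin{equation}\label{Sbound}
S=1+\min(\ell_1\nu,\nu^2)\le1+\min(\ell_1/\delta,\delta^{-2}).
\end{equation}
We use the polynomial $q_k(x)=(-1)^kT_{2k+1}(\sqrt x)/\{(2k+1)\sqrt x\}$. It has degree $k$ and satisfies $q_k(0)=1$, $\|q_k\|_1\le C^k$ and
\begin{equation}\label{cheb}
(2k+1)^2\,x\,q_k(x)^2\le
\begin{cases}1&\text{if }0\le x\le1,\\(4x)^{2k+1}&\text{if }x>1.\end{cases}
\end{equation}
Let $C_1\ge e$ be an absolute constant, to be chosen below, and set $c_1=1/(6\log C_1)$.

\medskip
\noindent{\it Case $r\le c_1\log p$.} Take $k=r$ and $a=C_1p^{-1/(4r+2)}=C_1r^2\delta$. Then $\delta\le a\le1$. Let $P_0$ be the polynomial of least degree that agrees with $q_r(\cdot/a)$ at $0$ and at all the $\ell_j\le a$. Put
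$$
P(x)=P_0(x)\prod_{j:\,\ell_j>a}(1-x/\ell_j).
$$
This polynomial has degree at most $r$ and vanishes at the $\ell_j>a$. For $\ell_j\le a$, \eqref{cheb} gives $\ell_jP(\ell_j)^2\le a/(2r+1)^2\le C_1\delta$. This bounds the first term.

By Cauchy's formula on the circle $|x|=2$, all divided differences of $q_r$ with nodes in $[0,1]$ are at most $C^r$ in absolute value. Newton's interpolation formula then gives $\|P_0\|_1\le C^ra^{-\deg P_0}$. With $\bar\ell_j=\min\{1,\max(a,\ell_j)\}$, we deduce that
$$
\|P\|_1\le C^r\prod_{j\le r}\bar\ell_j^{\,-1}\le C^ra^{-(r-1)}/\bar\ell_1.
$$
Also, \eqref{Sbound} gives $S\le2(\bar\ell_1/\delta)^2$, and $\gamma=\sqrt r\,(a/C_1)^{2r+1}$. So the second term is at most
$$
C_2^r\,a^{-2(r-1)}\,\delta^{-2}\sqrt r\,(a/C_1)^{2r+1}=r^{13/2}\,C_2^r\,C_1^{2-2r}\,\delta,
$$
where $C_2\ge2$ does not depend on $C_1$. With $C_1=2C_2$, this is at most $C\delta$.

\medskip
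\noindent{\it Case $r>c_1\log p$.} Let $H=\log(ep/r)$. We claim that $\delta\ge cH^{-2}$. This is clear if $r>\log p$. Otherwise it follows from $p^{-1/(4r+2)}\ge e^{-1/(4c_1)}$ and $r\le\log p\le2H$. By \eqref{Sbound}, we get $S\gamma\le CH^4e^{-H/2}$.

Take $P=q_k(\cdot/800)$ and $k=\lceil c_2H\rceil$, where $c_2\le1$, so that $k\le K-1$. By \eqref{cheb}, the first term is at most $800/(2k+1)^2\le CH^{-2}$. The second term is at most $C^kH^4e^{-H/2}$, which is at most $CH^{-2}$ if the absolute constant $c_2$ is small enough. Theorem \ref{th:upper} is proved. \qed

\section*{Appendix C. Proofs of Theorems \ref{th:lower} and \ref{th:norm}}

By scaling, we assume that $\sigma_*=1$ and $R^2=2$. We first construct three spectra with many common moments. To each of them we attach a prior for which the posterior is exactly Gaussian. We then show that the data cannot distinguish the three priors, and that no vector is accurate under all three posteriors.

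\subsection*{Three measures}

The following measures are quadrature rules of Chebyshev--Markov type.

\begin{lemma}\label{lem:quad}
For every $k\ge1$ there are positive measures $\pi_h$, $h\in\{0,\frac12,1\}$, each with $k$ atoms in $[1/(4k^2),2]$ and mass at most $4$, such that:
\begin{itemize}
\item[(i)] their moments of orders $1,\dots,2k-1$ coincide;
\item[(ii)] there are $k$ disjoint intervals in $[0,2]$ such that the $j$th interval contains the $j$th atom of each $\pi_h$;
\item[(iii)] $\max_h\int|P|\,d\pi_h\ge|P(0)|/14$ for every polynomial $P$ of degree at most $2k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z_i=(2k-1)^{-2}+\sin^2\{(i-1)\pi/(4k-2)\}$ for $i=1,\dots,2k$. Note that $z_2\ge2z_1$. Put
$$
E_0(x)=\prod_{j\le k}(1-x/z_{2j-1}),\qquad E_1(x)=\prod_{j\le k}(1-x/z_{2j}),\qquad E_h=(1-h)E_0+hE_1.
$$
Looking at signs, we see that $E_h$ has one zero in each interval $[z_{2j-1},z_{2j}]$. All the residues of $E_1/E_0$ are negative, so $\mathcal W=E_0E_1'-E_0'E_1$ is positive on $\R$. Let $\pi_h$ give mass $1/\{x\mathcal W(x)\}$ to each zero $x$ of $E_h$. Then (ii) holds.

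Let $h>0$. Since $E_0E_h'-E_0'E_h=h\mathcal W$, the sum of the finite residues of $P/(xE_0E_h)$ is
\begin{equation}\label{res}
P(0)+\frac1h\int P\,d(\pi_h-\pi_0).
\end{equation}
This sum vanishes if $\deg P\le2k-1$. For such $P$,
\begin{equation}\label{affine}
\int P\,d\pi_h=\int P\,d\pi_0-hP(0),
\end{equation}
which proves (i). The polynomial $T_{2k-1}(1-2(x-z_1))$ equals $(-1)^{i-1}$ at $z_i$. By \eqref{affine}, the masses of $\pi_0$ and $\pi_1$ add up to $T_{2k-1}(1+2z_1)\le\cosh2<4$. The mass of $\pi_{1/2}$ is their average.

Let $\kappa$ be the ratio of the leading coefficient of $E_1$ to that of $E_0$. Then $0<\kappa\le z_1/z_2\le1/2$. For $P=E_0E_1$ and $h=1/2$, the sum \eqref{res} equals $2\kappa/(1+\kappa)$. Hence
$$
\Big|\int E_0E_1\,d\pi_{1/2}\Big|=\frac{1-\kappa}{2(1+\kappa)}\ge\frac16.
$$
Now write a polynomial of degree at most $2k$ as $P=\alpha E_0E_1+P_1$ with $\deg P_1\le2k-1$, and let $I_h=\int P\,d\pi_h$. By \eqref{affine}, $P_1(0)=I_0-I_1$ and $|\alpha|\le6|I_{1/2}-(I_0+I_1)/2|$. Thus $|P(0)|\le14\max_h|I_h|$.
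\end{proof}

\subsection*{A prior with Gaussian posterior}

Let $\eta>0$ be a small absolute constant. It is chosen last, and the constants $c,C$ in the estimates below do not depend on it. Assume that
\begin{equation}\label{setup}
1\le k\le r\le M/4,\qquad0<a\le\eta,\qquad\chi:=\nu a/k^2\le\eta.
\end{equation}
Let $\pi$ be a positive measure of mass at most $4$, with at most $r$ atoms, all in $[1/(4k^2),2]$. If its $j$th atom is $z$, set $x_j=az$ and $b_j=(\eta\chi\,\pi\{z\})^{1/2}$. For the remaining $j\le r$, set $x_j=a$ and $b_j=0$. The vector $b=(b_1,\dots,b_r)^T$ satisfies
\begin{equation}\label{bsize}
|b|^2\le4\eta^2\min(1,\nu),\qquad\sum_jb_j^2/x_j\le16\eta\nu.
\end{equation}
Define $\sigma^{-2}=1+|b|^2$ and
$$
\alpha(x)=1+\nu x,\qquad\beta(x)=n+L/x,\qquad t(x)=\alpha(x)\beta(x)=n+p+L(x+1/x).
$$

Let $U$ and $V$ be matrices with columns $u_1,\dots,u_r\in\R^n$ and $v_1,\dots,v_r\in\R^p$. Let $\mathfrak m$ be the measure on $(U,V,y,Z)$ with Lebesgue density
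\begin{equation}\label{joint}
\exp\Big\{-\frac{\|Z\|_F^2}2-\frac{|y|^2}{2\sigma^2}+\sum_{j\le r}\Big(u_j^TZv_j+b_ju_j^Ty-\frac{\alpha(x_j)}2|u_j|^2-\frac{\beta(x_j)}2|v_j|^2\Big)\Big\}.
\end{equation}
This measure is not finite, and we shall restrict it in two ways.

For fixed $(U,V)$, \eqref{joint} is proportional to the density of independent $Z=UV^T+W$ and $y\sim\mathcal N(\sigma^2Ub,\sigma^2I)$. Call this law $\bP_{U,V}$. For a small absolute constant $c_0$, let $\mathcal K$ be the set of $(U,V)$ such that
$$
\|UV^T\|^2\le L,\qquad s_{\min}(U)\ge c_0\sqrt n,\qquad V^T\theta^*=\sigma^2b\ \text{ for some }|\theta^*|\le1.
$$
On $\mathcal K$, the law $\bP_{U,V}$ is that of a model in $\mathcal M(r,R)$ with $X=UV^T$, and
\begin{equation}\label{loss}
\tfrac1n|X(\hat T-\theta^*)|^2\ge c_0^2\,|V^T\hat T-\sigma^2b|^2.
\end{equation}

Write the squared singular values of $Z$ as $s_i^2=n+p+Lw_i$, $i\le M$. Let $\mathcal E=\{\max_i|w_i|\le C_0\}$. We can choose the absolute constant $C_0$ so that
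\begin{equation}\label{Egood}
\bP_{U,V}(\mathcal E)\ge1/2\qquad\text{for }(U,V)\in\mathcal K.
\end{equation}
Indeed, let $p\le n$, the other case following by transposition. We have $\|X^TX\|\le L$, $\E\|X^TW\|\le C\|X\|\sqrt p\le CL$ and $\E\|W^TW-nI\|\le CL$. Since $p\le L$, Markov's inequality gives \eqref{Egood}.

We now describe \eqref{joint} for fixed $Z\in\mathcal E$. We have
$$
t(x)-s_i^2=\frac Lx\,D(x,w_i),\qquad D(x,w)=1-wx+x^2.
$$
If $|w|\le C_0$ and $x$ is complex with $|x|\le x_0:=1/(2C_0+2)$, then $|D(x,w)-1|\le1/2$. We take $\eta\le x_0/4$, so that $x_j\le x_0/2$ and $t(x_j)>\|Z\|^2$. Given $(y,Z)$, the pairs $(u_j,v_j)$ are then independent and Gaussian, with
\begin{align}
u_j&\sim\mathcal N(b_j\Sigma_jy,\ \Sigma_j),\qquad\Sigma_j=\beta(x_j)\,(t(x_j)-ZZ^T)^{-1},\label{postu}\\
v_j&\sim\mathcal N\big(b_j(t(x_j)-Z^TZ)^{-1}Z^Ty,\ \alpha(x_j)\,(t(x_j)-Z^TZ)^{-1}\big).\label{postv}
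\end{align}
Put $\bar v_j=(L/x_j)^{1/2}v_j$ and let $\bar\Sigma_j$ be its conditional covariance. The eigenvalues are as follows:
\begin{equation}\label{eig}
\begin{array}{l|c|c}
&\text{$i$th singular direction}&\text{remaining directions}\\\hline
\Sigma_j&(1+x_j/\nu)/D(x_j,w_i)&1/(1+\nu x_j),\text{ present only if }\nu<1\\
\bar\Sigma_j&(1+\nu x_j)/D(x_j,w_i)&1/(1+x_j/\nu),\text{ present only if }\nu>1
\end{array}
\end{equation}
All of them are at least $1/2$. Integrating out $(U,V)$, we find that, given $Z$,
\begin{equation}\label{posty}
y\sim\mathcal N(0,(I-A)^{-1}),\qquad A=\sum_jb_j^2(\Sigma_j-I).
\end{equation}
Here $\|A\|\le C\eta^2\le1/2$, by \eqref{bsize} and \eqref{eig}. In particular,
\begin{equation}\label{Zy}
\E\big[|Z^Ty|^2\,\big|\,Z\big]\le2\|Z\|_F^2\le CL^2.
\end{equation}
Let $g(x,w)=(1+x/\nu)/D(x,w)-1$. Integrating out $y$, we find that the ordered singular values of $Z$ have, on $\mathcal E$, a density proportional to
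\begin{equation}\label{sv}
\prod_{i<l}(s_i^2-s_l^2)\prod_is_i^{N-M}\exp\big\{-s_i^2/2+\phi(w_i)\big\},
\end{equation}
where
$$
\phi(w)=-\tfrac12\sum_j\log D(x_j,w)-\tfrac12\log\Big\{1-\sum_jb_j^2\,g(x_j,w)\Big\}.
$$
Thus $0<\mathfrak m(\mathcal E)<\infty$. Let $\Q$ be the probability measure obtained by normalising the restriction of $\mathfrak m$ to $\mathcal E$. Any auxiliary randomisation used by an estimator $\hat T$ is treated as part of the data. The posterior loss of $\hat T$ is
$$
\mathcal L=\E_\Q\big[\,|V^T\hat T-\sigma^2b|^2\ \big|\ \text{data}\big].
$$

\begin{lemma}\label{lem:transfer}
Let $\eta$ be small enough and $\vartheta>0$. If $\Q(\mathcal L\ge\vartheta)\ge0.3$, then
$$
\sup_{\mathcal M(r,R)}\bP_{X,\theta^*,\sigma}\big[\tfrac1n|X(\hat T-\theta^*)|^2\ge c_0^2\vartheta/2\big]\ge0.01.
$$
\end{lemma}

\begin{proof}
We first show that $\Q(\mathcal K)\ge0.996$, arguing conditionally on $Z\in\mathcal E$. For an $m\times r$ standard Gaussian matrix $\mathcal G$ with $m\ge r$, a covariance matrix $\Sigma$ and $x>0$, we use the classical bounds
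\begin{equation}\label{gauss}
\E\|\Sigma^{1/2}\mathcal G\|\le C\big(\sqrt{\tr\Sigma}+\sqrt{r\|\Sigma\|}\big),\qquad
\bP\big(s_{\min}(\mathcal G)\le\sqrt m-\sqrt r-x\big)\le e^{-x^2/2},
\end{equation}
see \cite[Theorem 8.7.1]{Ver} and \cite[Theorem II.13]{DaSz}.

By \eqref{eig}, all the $\Sigma_j$ are dominated by the matrix $\Sigma$ equal to $2(1+1/\nu)$ on the $M$ singular directions and to $1$ on the others. As $M/\nu\le n$, we have $\tr\Sigma+r\|\Sigma\|\le Cn$. By \eqref{gauss} and Jensen's inequality, $U-\E[U|y,Z]$ has expected operator norm at most $C\sqrt n$. For the conditional mean, \eqref{bsize} and $M/\nu^2\le n$ give
$$
\sum_j\E|b_j\Sigma_jy|^2\le2|b|^2\|\Sigma\|_F^2\le Cn.
$$

Let $\bar V$ have columns $\bar v_j$. In the same way, $\bar V-\E[\bar V|y,Z]$ has expected operator norm at most $C\sqrt p$, because $M\nu\le p$. The conditional mean of $\bar v_j$ has squared norm at most $4b_j^2x_j|Z^Ty|^2/L$. By \eqref{Zy} and \eqref{bsize}, the sum of these terms has expectation at most $C\nu L=Cp$. Hence each of the bounds $\|U\|\le C\sqrt n$ and $\|\bar V\|\le C\sqrt p$ holds with probability at least $0.999$.

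Since $\Sigma_j\succeq I/2$, the matrix $U$ is distributed as $U'+\mathcal G/\sqrt2$, with $\mathcal G$ standard Gaussian and independent of $U'$. Projecting onto the orthogonal complement of the range of $U'$ leaves a centred Gaussian matrix with at least $3n/4$ rows and $r\le n/4$ columns. So $s_{\min}(U)\ge c_0\sqrt n$ with probability at least $0.999$ if $c_0$ is small. For large $n$ this follows from \eqref{gauss}, and for the finitely many other $n$ from almost sure positivity. Likewise $s_{\min}(\bar V)\ge c_0\sqrt p$ with probability at least $0.999$.

On these four events, $\|UV^T\|^2\le Cnp\max_jx_j/L\le C\eta L\le L$. The system $V^T\theta=\sigma^2b$ reads $\bar v_j^T\theta=\sigma^2b_j(L/x_j)^{1/2}$. By \eqref{bsize}, it has a solution with $|\theta|^2\le16\eta/c_0^2\le1$. This proves that $\Q(\mathcal K)\ge0.996$.

Let $\mathcal B=\{|V^T\hat T-\sigma^2b|^2\ge\vartheta/2\}$. Given the data, $|V^T\hat T-\sigma^2b|^2$ is the squared norm of a Gaussian vector, so its second moment is at most $3\mathcal L^2$. By the Paley--Zygmund inequality, it exceeds $\mathcal L/2$ with probability at least $1/12$. Therefore $\Q(\mathcal B\cap\mathcal K)\ge0.3/12-0.004\ge0.02$.

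Finally, \eqref{Egood} gives $\mathfrak m(\mathcal K)\le2\mathfrak m(\mathcal E)$. Hence
$$
0.02\,\mathfrak m(\mathcal E)\le\mathfrak m(\mathcal B\cap\mathcal K)\le2\,\mathfrak m(\mathcal E)\sup_{(U,V)\in\mathcal K}\bP_{U,V}(\mathcal B).
$$
The lemma follows from \eqref{loss}.
\end{proof}

We next bound $\mathcal L$ from below. Define
$$
F(x)=\hat T^T(t(x)-Z^TZ)^{-1}Z^Ty.
$$
This function depends on the data but not on $\pi$. The vector $Z^Ty$ lies in the span of the singular directions. Hence $F$ is analytic on $|x|\le x_0$, with $|F(x)|\le2|x|\,|\hat T|\,|Z^Ty|/L$. By \eqref{Zy}, the event $\mathcal A=\{|Z^Ty|\le CL\}$ has $\Q$-probability at least $0.99$ for a suitable $C$. On $\mathcal A$,
\begin{equation}\label{Fbound}
|F(x)|\le C|x|\,|\hat T|,\qquad|x|\le x_0.
\end{equation}
By \eqref{postv} and \eqref{eig}, $v_j^T\hat T$ has conditional mean $b_jF(x_j)$. Its conditional variance is at least $x_j|\hat T|^2/(2L)\ge\chi|\hat T|^2/(8p)$. Summing over $j\le r$, we get
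\begin{equation}\label{biasvar}
\mathcal L\ge\chi\Big\{\eta\int(\sigma^2-F(az))^2\,d\pi(z)+\frac{\gamma^2|\hat T|^2}8\Big\}.
\end{equation}

\subsection*{Proof of Theorem \ref{th:norm}}

Take $r=k=1$ and $a=\eta\min(1/B,1/\nu)$, and let $\pi$ be the unit mass at $1$. Then \eqref{setup} holds. On $\mathcal A$, \eqref{Fbound} gives $|F(a)|\le C\eta$, so that $\mathcal L\ge\eta\chi/4$ by \eqref{biasvar}. Since $\chi=\eta\min(\nu/B,1)$, Lemma \ref{lem:transfer} gives the result. \qed

\subsection*{Proof of Theorem \ref{th:lower}}

Let $1\le k\le r\le M/4$ and take
\begin{equation}\label{achoice}
a=\eta\min\big(\gamma^{1/(2k+1)},\ k^2/\nu\big),
\end{equation}
so that \eqref{setup} holds. If $r<3k$, we apply the construction to the three measures $\pi_h$ of Lemma \ref{lem:quad}. If $r\ge3k$, we first replace each of them by their average, which has $3k$ atoms. In both cases,
\begin{equation}\label{sep}
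\max_h\int|P|\,d\pi_h\ge|P(0)|/42\qquad\text{whenever }\deg P\le2k.
\end{equation}
We index the resulting objects by $h$, and denote by $Q_h$ the law of the data under $\Q_h$.

\begin{lemma}\label{lem:close}
The Kullback--Leibler divergences satisfy $\mathrm{KL}(Q_h,Q_0)\le C\eta^2$.
\end{lemma}

\begin{proof}
If $r\ge3k$, the laws coincide. Let $r<3k$. We use the chain rule, treating first the law of $Z$ and then that of $y$ given $Z$.

The density of $Z$ depends only on its singular values, so it suffices to compare the densities \eqref{sv}. They have the same support, which is convex. By \eqref{bsize}, the last term in the definition of $\phi_h$ has first and second derivatives bounded by $C\eta^2$. Hence, on $[-C_0,C_0]$,
$$
|\phi_h'|+|\phi_h''|\le C\eta r,\qquad|\phi_h'-\phi_0'|\le C\sum_j|x_{h,j}-x_{0,j}|+C\eta^2\le C\eta.
$$
The last inequality uses Lemma \ref{lem:quad}(ii). On $\mathcal E$, we have $(dw_i/ds_i)^2\le C/M$ and $d^2w_i/ds_i^2=2/L\le2/M$. So the second derivative of $\phi_0(w_i)$ in $s_i$ is at most $C\eta r/M\le1/2$. The polynomial factor in \eqref{sv} is log-concave on the ordered positive $s_i$. Thus minus the logarithm of \eqref{sv} has Hessian at least $I/2$.

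A probability measure $P_0$ on a convex domain with this property satisfies the logarithmic Sobolev inequality
$$
\mathrm{KL}(P,P_0)\le\int|\nabla\log(dP/dP_0)|^2\,dP,
$$
see \cite{BL}. The divergence between the laws of $Z$ is therefore at most $M\cdot C\eta^2/M=C\eta^2$.

By \eqref{posty}, the divergence between the conditional laws of $y$ is at most $C\|A_h-A_0\|_F^2$. On the $i$th singular direction, $A_h-A_0$ has the eigenvalue
$$
\eta\chi\int g(az,w_i)\,d(\pi_h-\pi_0)(z).
$$
The function $g(\cdot,w_i)$ vanishes at $0$, is analytic on $|x|\le x_0$, and is bounded there by $C(1+1/\nu)$. By Lemma \ref{lem:quad}(i), its Taylor terms of degree less than $2k$ contribute nothing. In view of \eqref{achoice}, the eigenvalue is bounded in absolute value by
$$
C\eta\chi(1+1/\nu)(2a/x_0)^{2k}\le C\eta^2k^{-2}(1+\nu)\gamma.
$$
If $\nu<1$, the same argument applies to the function $1/(1+\nu x)-1$. It bounds the remaining eigenvalues by $C\eta^2k^{-2}\nu\gamma$. Hence
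$$
\|A_h-A_0\|_F^2\le C\eta^4k^{-4}\gamma^2\{M(1+\nu)^2+n\nu^2\}\le C\eta^4k^{-4}r\le C\eta^4.\qedhere
$$
\end{proof}

We claim that
\begin{equation}\label{claim}
\max_h\mathcal L_h\ge10^{-4}\eta\chi\qquad\text{on }\mathcal A.
\end{equation}
If $|\hat T|\ge1/\gamma$, this follows from the second term in \eqref{biasvar}. Otherwise, let $P$ be the Taylor polynomial of degree $2k$ of $z\mapsto1-F(az)$, so that $P(0)=1$. By \eqref{Fbound}, \eqref{bsize} and \eqref{achoice}, for $0\le z\le2$,
$$
|\sigma_h^2-F(az)-P(z)|\le4\eta^2+C\gamma^{-1}(2a/x_0)^{2k+1}\le C\eta.
$$
By \eqref{sep}, we get $\int|\sigma_h^2-F(az)|\,d\pi_h(z)\ge1/50$ for some $h$, provided that $\eta$ is small. The Cauchy--Schwarz inequality and \eqref{biasvar} now give \eqref{claim}.

As $Q_0(\mathcal A)\ge0.99$, there is an $h$ such that $\{\mathcal L_h\ge10^{-4}\eta\chi\}$ has $Q_0$-probability at least $0.33$. By Lemma \ref{lem:close} and Pinsker's inequality, it has $Q_h$-probability at least $0.3$ for small $\eta$. We fix such an $\eta$. Lemma \ref{lem:transfer} then gives the lower bound with the rate
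\begin{equation}\label{final}
\min\big\{\nu k^{-2}(r/p)^{1/(4k+2)},\ 1\big\}.
\end{equation}

It remains to choose $k$. Suppose first that $r\le M/4$. If $r\le\log p$, take $k=r$. If $r>\log p$, take $k=\lfloor\log(ep/r)\rfloor$, which satisfies $1\le k\le r$ and $(r/p)^{1/(4k+2)}\ge e^{-1/4}$. In both cases \eqref{final} is at least $c\min(\psi,1)$.

If $r>M/4$, we use the smaller rank $\lfloor M/4\rfloor\ge M/8$ and $k=1$. Then \eqref{final} is at least $c\min(\nu,1)\ge c\min(\psi,1)$. Theorem \ref{th:lower} is proved. \qed

\section*{Appendix D. Proof of Proposition \ref{prop:sparse}}

{\it Upper bound.} In this part the constants may depend on $\e$. Put $w=\sqrt{s\log p}\le\sqrt n$. The tuning constants of \cite{BRT} satisfy $\mu,\tau\le C\sqrt{\log(p)/n}$. By Lemma 3 of that paper, $(\theta^*,|\theta^*|)$ satisfies \eqref{conic} with probability at least $1-6\e$. On this event, $|\tilde\theta|_1+\sqrt s\,\tilde t\le2\sqrt s$. So $\Delta=\tilde\theta-\theta^*$ belongs to $\mathcal T=\{x:|x|_1\le3\sqrt s,\ |x|\le3\}$. Since both pairs satisfy \eqref{conic},
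\begin{equation}\label{basic}
|Z\Delta|^2-n|\Delta|^2\le n|\Delta|_1(3\mu+2\tau)\le Cw\sqrt n.
\end{equation}

The sets $\mathcal T$ and $X\mathcal T/\sqrt n$ have Gaussian width at most $Cw$. Let $\mathcal T'$ be the intersection of the second one with the unit ball. Chevet's inequality and the matrix deviation inequality \cite[Theorems 8.7.1 and 9.1.1]{Ver} give
$$
\E\sup_{u\in\mathcal T',\,x\in\mathcal T}|u^TWx|\le Cw,\qquad\E\sup_{x\in\mathcal T}\big||Wx|-\sqrt n|x|\big|\le Cw.
$$
Both suprema are at most $Cw$ with probability at least $1-\e$. The vector $X\Delta/\max(\sqrt n,|X\Delta|)$ lies in $\mathcal T'$. Expanding $|Z\Delta|^2$ in \eqref{basic}, we get $|X\Delta|^2\le Cw(\sqrt n+|X\Delta|)$. Hence $|X\Delta|^2\le Cw\sqrt n$, as required.

\medskip
\noindent{\it Lower bound.} There is a set $\mathcal S$ of $s$-sparse unit vectors, at mutual distances at least $2c_3$ for an absolute constant $c_3>0$, such that $|\mathcal S|\ge8$ and
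$$
cs\log(ep/s)\le\log|\mathcal S|\le2s\log p.
$$
This follows from the sparse Varshamov--Gilbert bound \cite[Lemma A.3]{RigTsy}, or from the signed coordinate vectors if that bound gives fewer than $8$ points.

Draw $\theta^*$ uniformly from $\mathcal S$. Independently, let $X$ have i.i.d.\ $\mathcal N(0,\varrho)$ entries, where $\varrho=\eta\sqrt{\log|\mathcal S|/n}$ and $\eta$ is a small constant. Since $\log p\le n$, all columns of $X$ have norm at most $\sqrt n$ with probability at least $0.99$.

The law of $Z$ does not depend on $\theta^*$. Given $(\theta^*,Z)$, the vector $y$ is Gaussian with mean $\frac\varrho{1+\varrho}Z\theta^*$ and covariance $(1+\frac\varrho{1+\varrho})I$. The pairwise Kullback--Leibler divergences are therefore at most $2n\varrho^2=2\eta^2\log|\mathcal S|$. By Fano's inequality, $|\hat T-\theta^*|\ge c_3$ with probability at least $1/2$.

Given $(\theta^*,y,Z)$, the rows of $X$ are independent and Gaussian, with covariance
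$$
\{(1+1/\varrho)I+\theta^*\theta^{*T}\}^{-1}\succeq(\varrho/3)I.
$$
So $|X(\hat T-\theta^*)|^2$ is stochastically larger than $(\varrho/3)|\hat T-\theta^*|^2$ times a chi-square variable with $n$ degrees of freedom. The median of that variable is at least $n/3$. With probability at least $1/4-0.01$, the pair $(X,\theta^*)$ thus belongs to the class and the prediction risk is at least $c_3^2\varrho/9$. The claim follows. \qed

\end{document}
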